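# The price of freezing rows in subsampled matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled online matrix factorization updates a random fraction $1/r$ of the rows of a dictionary and freezes the others. Without norm constraints on the $k$ atoms, such a step removes on average a fraction $1/r$ of the suboptimality, however ill-conditioned the problem is. We determine when this survives the constraints. For Euclidean balls there is a sharp threshold, which lies at $k\log k$ sampled rows when the rows have equal leverage and $r$ is large. Above it, the worst-case local rate is $(1-o(1))/r$. Below it, the rate is exponentially small in a power of $k$, and we find that power. Under stronger incoherence, we prove a condition-free guarantee from every initialization. If the constraint has an $\ell_1$ component and $k\ge3$, incoherence does not help: the worst-case rate is exactly $r^{-(k+1)}$.

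**Setup.** Online matrix factorization [4] updates its dictionary $D\in\mathbb R^{p\times k}$ by minimizing a surrogate
$$g(D)=\tfrac12\operatorname{Tr}(D^\top DC)-\operatorname{Tr}(D^\top B)\quad\text{over}\quad\mathcal C=\Big\{D:\ \sum_{i=1}^p\varphi(D_{ij})\le1\ \text{ for all }j\Big\}.$$
The matrices $B\ne0$ and $C\succ0$ summarize past samples and codes, and $\varphi(x)=\mu|x|+(1-\mu)x^2$ with $\mu\in[0,1]$. Dictionary learning uses $\mu=0$, and $\mu>0$ promotes sparse atoms.

The SOMF algorithm of Mensch, Mairal, Varoquaux and Thirion [5] draws a set $S$ that contains each row independently with probability $\pi=1/r$. We call $\pi$ the *density* of $S$, and assume $r\ge2$. SOMF then performs the *frozen update*
$$T_S(D)=\operatorname{argmin}\{g(Y):\ Y\in\mathcal C,\ Y=D\text{ outside the rows }S\},$$
which touches $q=p/r$ rows on average.

**Problem.** The convergence argument of [5] needs this step to contract geometrically, and refers to coordinate descent theory [10]. That theory assumes constraints that separate over the sampled blocks. The set $\mathcal C$ separates over columns, whereas SOMF samples rows. Once the constraints are tight, a sampled row can grow only at the expense of other sampled rows, and $k$ budgets must be balanced at once. *How many rows must be sampled for a step that is $r$ times cheaper to be only $r$ times less effective?*

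**Contribution.** We answer this question for a fixed surrogate, uniformly in $C$. Theorem 3 locates the threshold for Euclidean balls, Theorem 6 treats arbitrary initializations, and Theorem 7 treats sparse atoms.

Later analyses of SOMF [6, 3] focus on the outer stochastic loop and, to our knowledge, do not determine this rate. The closest work is on coordinate descent under linear coupling constraints. Smooth problems with a sum constraint admit rates proportional to the sampled fraction [7]. For general linear constraints, the rate is expressed through an expected projection [9]. For composite problems, conformal decompositions [11] give bounds that deteriorate with the number of constraints [14, 8]. Proposition 2 adapts that known argument and serves as our baseline.

It is classical that about $k\log k$ rows are needed to embed an incoherent subspace by sampling [12]. We show that the same threshold governs the nonlinear frozen update for every $C$, and we give nearly matching bounds below it, where the embedding typically fails.

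## 1 Frozen update

**Rates.** Let $D^\star$ minimize $g$ on $\mathcal C$. For $D\in\mathcal C$, define the gap and the gain
$$\Delta(D)=g(D)-g(D^\star),\qquad G_S(D)=g(D)-g(T_S(D)).$$
The one-step rate at $D\neq D^\star$ and the local rate are
$$\rho(D)=\frac{\mathbb E\,G_S(D)}{\Delta(D)},\qquad\rho_{\rm loc}=\liminf_{D\to D^\star}\rho(D).$$
Without constraints, $\rho(D)=1/r$, because $g(D)=\sum_ig_i(d_i)$ separates over the rows $d_i$.

In [5], $T_S$ is approximated by one pass of block coordinate descent. Our upper bounds on $\rho$ apply to any inexact solver. Our lower bounds on $\rho$ are multiplied by the fraction of $G_S$ that the solver guarantees.

Let $V$ be an orthonormal basis of the column space of $B$. The *leverage scores* of $B$ are the squared row norms of $V$. For $0<\ell\le1$, let $\rho^\star_\mu(r,k,\ell)$ be the infimum of $\rho_{\rm loc}$ over all $p$, all $C\succ0$ and all $B$ with leverage scores at most $\ell$.

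We write $P_S$ for the coordinate projector onto $S$, $K_S=V^\top P_SV$, and $\kappa$ for the condition number of $C$. Norms are Euclidean or Frobenius. Iterates are $D_t=T_{S_t}(D_{t-1})$, with independent sets $S_t$.

**Dual form.** Let $s_j(D)=1-\sum_i\varphi(D_{ij})$ be the slack of atom $j$. For multipliers $\nu\in\mathbb R_+^k$, set
$$L_i(y,\nu)=g_i(y)+\sum_j\nu_j\varphi(y_j),\qquad h_i(D,\nu)=L_i(d_i,\nu)-\min_yL_i(y,\nu)\ge0,$$
and $h_S=\sum_{i\in S}h_i$.

**Lemma 1.** *For $D\in\mathcal C$,*
$$G_S(D)=\inf_{\nu\ge0}\big[h_S(D,\nu)+\nu^\top s(D)\big],\tag{1}$$
$$h_{[p]}(D,\nu)+\nu^\top s(D)=\Delta(D)+\Gamma(\nu).\tag{2}$$
*Here $\Gamma\ge0$ does not depend on $D$, and it vanishes at a Lagrange multiplier $\nu^\star$ of the full problem.*

*Proof.* The frozen problem has budgets $s_j(D)+\sum_{i\in S}\varphi(D_{ij})$. Its value is a convex function of the budgets, and is lower semicontinuous because $g$ is coercive. So there is no duality gap. Subtracting the dual value from $\sum_{i\in S}g_i(d_i)$ gives (1).

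Identity (2) holds with $\Gamma(\nu)=g(D^\star)+\sum_j\nu_j-\sum_i\min_yL_i(y,\nu)$, the dual suboptimality of the full problem. That problem satisfies Slater's condition at $0$. ∎

When $\mu=0$, the Lagrangian is minimized by $BH_\nu^{-1}$, where $H_\nu=C+2\operatorname{diag}\nu$, as in [2]. Write $H_\star=H_{\nu^\star}$ and $Z=D-D^\star$. Then $D^\star=BH_\star^{-1}$, and
$$h_S(D,\nu)=\tfrac12\|P_SR\|^2,\qquad R=(D-BH_\nu^{-1})H_\nu^{1/2}=ZH_\nu^{1/2}+D^\star(H_\nu-H_\star)H_\nu^{-1/2},\tag{3}$$
$$\Delta(D)=\tfrac12\|ZH_\star^{1/2}\|^2+\nu^{\star\top}s(D).\tag{4}$$

**Guarantees without incoherence.** The following bound holds for every $\mu$.

**Proposition 2.** *For all $D\in\mathcal C\setminus\{D^\star\}$, $\ \rho(D)\ge\max\{r^{-(k+1)},\,1/(\kappa r^2)\}$.*

*Proof.* Set $a_i=(\varphi(D^\star_{ij})-\varphi(D_{ij}))_j\in\mathbb R^k$, $c_i=g_i(d_i)-g_i(d_i^\star)$ and $s=s(D)$. The pointed cone
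$$\Big\{\theta\in\mathbb R^p_+:\ \sum_i\theta_i(a_i-s/p)\le0\Big\}$$
contains $\mathbf 1$, and its extreme rays have at most $k+1$ nonzero coordinates. Write $\mathbf 1=\sum_l\theta^l$ as a sum of vectors on extreme rays.

Let $\theta\in[0,1]^p$ be the sum of those $\theta^l$ that are supported in $S$ and satisfy $c^\top\theta^l>0$. Then $\sum_i\theta_ia_i\le s$. By convexity, the rows $d_i+\theta_i(d_i^\star-d_i)$ form a feasible frozen update with gain at least $c^\top\theta$. Hence
$$\mathbb E\,G_S\ge\pi^{k+1}\sum_l(c^\top\theta^l)_+\ge\pi^{k+1}\Delta(D).$$

For the second bound, majorize $g(Y)$ by $g(D)+\langle\nabla g(D),Y-D\rangle+\frac12\lambda_{\max}(C)\|Y-D\|^2$. At $Y=D+(D^\star-D)/\kappa$, this majorant is at most $g(D)-\Delta(D)/\kappa$. It splits into one-atom problems, and we apply the first bound with $k=1$ to each. ∎

In particular, $D_t\to D^\star$ almost surely. Fix $\rho'<\rho_{\rm loc}$. The iterates enter, and never leave, a sublevel set on which $\rho\ge\rho'$. From then on, $\Delta(D_t)/(1-\rho')^t$ is a nonnegative supermartingale. Thus $\Delta(D_t)=O((1-\rho')^t)$ almost surely.

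## 2 Euclidean balls

**Threshold.** In this section $\mu=0$ and $\rho^\star=\rho_0^\star(r,k,\ell)$. Set
$$N=\frac1\ell\log\frac r{r-1}\in\Big[\frac1{r\ell},\frac{1.4}{r\ell}\Big],\qquad\beta=ke^{-N}.$$
When $\ell=k/p$ and $r$ is large, $N\sim q/k$ is the number of sampled rows per atom.

**Theorem 3.** *Let $k\to\infty$, with $r\ge2$ and $\ell$ varying so that $N/\log k\to c$. Then*
$$r\rho^\star\to1\quad\text{if }c>1,\qquad\qquad r\rho^\star=\exp\big(-k^{1-c+o(1)}\big)\quad\text{if }0<c<1.$$
*More precisely, the following bounds hold for all $k\ge1$.*

*(a) For all $r$ and $\ell$,*
$$r\rho^\star\le\big(1-(1-\pi)^{\lceil1/\ell\rceil}\big)^k\le\min\big\{e^{-\beta/2},\,(r\ell/2)^{-k}\big\}.$$

*(b) If $r\ell\le1/3$, then $r\rho^\star\ge1-1/a-e\beta(2N)^a$ for every $a>0$.*

*(c) If $r\ell\le1/3$, then $r\rho^\star\ge(8k)^{-41N\beta}/(72N)$.*

*(d) If $r\ell\ge1/3$, then $r\rho^\star\ge(12r\ell)^{-k}/24$.*

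The limit for $c>1$ follows from (a) and (b), by letting $k$ and then $a$ tend to infinity. The estimate for $c<1$ follows from (a) and (c). At $\ell=1$, part (a) shows that the bound $r^{-(k+1)}$ of Proposition 2 is exact.

**Slow instances.** Part (a) follows from the next proposition, with $m=\lceil1/\ell\rceil$ and $\varepsilon\to0$. Its second inequality uses $(1-\pi)^m\ge e^{-N}/2$ and $1-(1-\pi)^m\le m\pi\le 2/(r\ell)$.

**Proposition 4.** *Let $m\ge1$, $p=(k+1)m$ and $0<\varepsilon<1$. There is an instance with $D^{\star\top}D^\star=I$, $\kappa\le2/\varepsilon$ and all leverage scores equal to $k/p$, such that*
$$\rho_{\rm loc}\le\bar\rho:=\pi\big[(1-(1-\pi)^m)^k+\varepsilon k^3\big].$$
*The slowdown persists: along suitable starting points $D_0\to D^\star$, for every fixed $t$,*
$$\liminf\ \mathbb E\,\Delta(D_t)/\Delta(D_0)\ge1-2t\bar\rho.$$

*Proof.* Split the rows into $k+1$ groups of size $m$. Let $D^\star$ be an orthonormal basis, with no zero entry, of the vectors that are constant on each group and sum to zero. Its squared row norms are $1/m-1/p=k/p$. With $u=\mathbf 1_p/\sqrt p$ and $v=\mathbf 1_k/\sqrt k$, set
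$$C=(1-\varepsilon)(I-vv^\top)+\tfrac\varepsilon2I,\qquad H_\star=C+\tfrac\varepsilon2I,\qquad B=D^\star H_\star.$$
Then $D^\star$ is optimal, with $\nu^\star=\frac\varepsilon4\mathbf 1$. The matrix $H_\star$ has eigenvalue $\varepsilon$ on $v$ and $1$ on $v^\perp$.

Start from $D_0=D^\star\cos\eta+u\mathbf 1_k^\top\sin\eta$, which has unit columns, and let $\eta\to0$. We have $Z=\eta\sqrt k\,uv^\top+O(\eta^2)$ and $\Delta(D_0)\sim\frac12\varepsilon k\eta^2$. Taking $\nu=\nu^\star$ in (1) gives, for every $S$,
$$G_S/\Delta\le|S|/p+o(1).$$

Now suppose that $S$ misses a group $I$. The vector $y=u-(k+1)p^{-1/2}\mathbf 1_I$ agrees with $u$ on $S$. It can be written $D^\star w$, with $\|w\|^2=k$. Choose $\nu$ such that
$$\delta:=H_\nu-H_\star=-\varepsilon k\eta\operatorname{diag}(w).$$
This $\nu$ is nonnegative for small $\eta$. In (3), up to $O(\eta^2)$,
$$Rv=\eta\sqrt{k\varepsilon}\,(u-y),\qquad R(I-vv^\top)=D^\star\delta(I-vv^\top).$$
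The first expression vanishes on $S$. For the second, $\|P_SD^\star\delta\|^2\le\varepsilon^2k^3\eta^2\cdot k|S|/p$. Thus
$$G_S/\Delta\le\varepsilon k^3|S|/p+o(1).$$
Finally, $\mathbb E\big[\frac{|S|}p\mathbf 1\{S\text{ meets every group}\}\big]=\pi(1-(1-\pi)^m)^k$. This proves $\limsup\rho(D_0)\le\bar\rho$.

For the last claim, let $S\ne\emptyset$. The map from $\nu$ to the squared column norms of $P_SBH_\nu^{-1}$ has Jacobian $-4(D^{\star\top}P_SD^\star)\circ H_\star^{-1}$ at $\nu^\star$. This entrywise product is negative definite, since $D^{\star\top}P_SD^\star\succeq0$ has a positive diagonal. As $\nu^\star>0$, the inverse function theorem shows that, near $D^\star$, $T_S$ is a smooth map from the product of unit spheres to itself.

The derivative of $T_S$ at $D^\star$ replaces $P_SZ$ by a matrix $-P_SD^\star\delta H_\star^{-1}$ with $\delta$ diagonal, and it preserves $\operatorname{diag}(D^{\star\top}P_SZ)$. It therefore equals $I-\Pi_S$, where $\Pi_S$ is the orthogonal projector onto
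$$\{X:\ X=P_SX,\ \operatorname{diag}(D^{\star\top}X)=0\}$$
for the inner product $\operatorname{Tr}(X^\top YH_\star)$. This also holds for $S=\emptyset$.

Let $X$ be $uv^\top$, normalized for this inner product. By (4), $\lim\rho(D_0)=\langle X,\mathbb E\,\Pi_SX\rangle$. Two applications of Jensen's inequality give
$$\lim\frac{\mathbb E\,\Delta(D_t)}{\Delta(D_0)}\ge\langle X,(I-\mathbb E\,\Pi_S)^{2t}X\rangle\ge\big(1-\lim\rho(D_0)\big)^{2t}\ge1-2t\bar\rho.\qquad∎$$

**Calibrated steps.** The lower bounds use sparse directions that are corrected to be exact on the column space of $B$. The correction is the calibration device of survey sampling [1]. It acts on $Z$ from the left while $H_\star$ acts from the right, which is why the bounds do not depend on $C$.

**Lemma 5.** *Let $(Q,\gamma)\in\mathbb R^{p\times p}\times[0,1]$ be jointly distributed with $S$ and take finitely many values. Assume that $Q=P_SQ$, that $V^\top Q=\gamma V^\top$, and that $Q=0$ whenever $\gamma=0$. If*
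$$\mathbb E\,\gamma\ge\rho_0\qquad\text{and}\qquad\mathbb E\,(I-Q)^\top(I-Q)\preceq(1-\rho_0)I,$$
*then $\rho_{\rm loc}\ge\rho_0$.*

*Proof.* Fix an outcome with $\gamma>0$, and let $Y=D-QZ$. Consider corresponding columns $y,d,d^\star,z$ of $Y,D,D^\star,Z$.

Suppose that $d^\star\ne0$. Since $d^\star$ lies in the span of $V$, we have $d^{\star\top}Q=\gamma d^{\star\top}$. This implies $P_Sd^\star\ne0$, and
$$\|y\|^2=\|d^\star\|^2+2(1-\gamma)\langle d^\star,z\rangle+O(\|Z\|^2)=(1-\gamma)\|d\|^2+\gamma\|d^\star\|^2+O(\|Z\|^2).$$
Multiplying $P_Sy$ by a suitable factor $1+O(\|Z\|^2)$ removes the last error term. If instead $d^\star=0$, the column is feasible for small $Z$ and its multiplier is zero.

After these rescalings, $Y$ is a feasible frozen update. By complementary slackness, $\nu^{\star\top}s(Y)=(1-\gamma)\nu^{\star\top}s(D)$. So (4) gives
$$\Delta(T_S(D))\le\tfrac12\|(I-Q)ZH_\star^{1/2}\|^2+(1-\gamma)\nu^{\star\top}s(D)+O(\|Z\|^3).$$
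This also holds when $\gamma=0$. Take expectations and use $\|Z\|^3=o(\Delta(D))$. ∎

We need two facts about a random set $A$ of density $\theta$. First, by independence,
$$\mathbb E\|V^\top(P_A-\theta I)y\|^2\le\theta\ell\|y\|^2.\tag{5}$$
Second, for every real $\omega$,
$$\mathbb E\operatorname{Tr}e^{\omega K_A/\ell}\le\operatorname{rank}(B)\,(1-\theta+\theta e^\omega)^{1/\ell}.\tag{6}$$

To prove (6), we use the inequality $\mathbb E\operatorname{Tr}\exp(\sum X_i)\le\operatorname{Tr}\exp(\sum\log\mathbb Ee^{X_i})$ for independent symmetric random matrices [13, Lemma 3.4]. Take $X_i=\frac\omega\ell\mathbf 1_{i\in A}v_iv_i^\top$, where $v_i^\top$ is row $i$ of $V$. The function $x\mapsto\log(1-\theta+\theta e^{\omega x/\ell})$ is convex and vanishes at $0$, so
$$\log\mathbb Ee^{X_i}\preceq\ell^{-1}\log(1-\theta+\theta e^\omega)\,v_iv_i^\top.$$
Summing and using $\sum_iv_iv_i^\top=I$ gives (6).

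Bounds (b)–(d) weaken as $k$ grows, and their proofs use only $V$. In those proofs we therefore let $k$ be the number of columns of $V$.

**Above the threshold.** Here the sampled rows usually suffice to calibrate themselves.

*Proof of (b).* Since $\pi\le\min\{1/2,\ell N\}$, inequality (6) with $\omega=-\log(2N)$ gives
$$\mathbb E\operatorname{Tr}(2N)^{-K_S/\ell}\le ke^{-N}\Big(1+\frac\pi{2N(1-\pi)}\Big)^{1/\ell}\le ke^{1-N}.\tag{7}$$
So the event $\mathcal G=\{K_S\succeq a\ell I\}$ has probability at least $1-e\beta(2N)^a$. Outside $\mathcal G$, take $(Q,\gamma)=(0,0)$. On $\mathcal G$, take $\gamma=\pi$ and
$$Q=P_S-P_SVK_S^{-1}V^\top(P_S-\pi I).$$
Separating the rows inside and outside $S$ gives, on $\mathcal G$,
$$\|(I-Q)y\|^2\le\|y\|^2-\|P_Sy\|^2+\frac{\|V^\top(P_S-\pi I)y\|^2}{a\ell}.$$
The event $\mathcal G$ is increasing in $S$, so $\mathbb E[\mathbf 1_{\mathcal G}\|P_Sy\|^2]\ge\pi\mathbb P(\mathcal G)\|y\|^2$. By (5), Lemma 5 applies with $\rho_0=\pi(\mathbb P(\mathcal G)-1/a)$. ∎

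**Below the threshold.** Calibration may now be possible only on a rare event. We expose $S$ in three rounds. The first covers most directions, the second covers the remaining ones with a controlled probability, and the third supplies the descent direction.

*Proof of (c) and (d).* Write $S=A_0\cup A_1\cup A_2$ with independent sets, where $A_1$ and $A_2$ have a density $\theta\le\ell$ chosen below. Let $A=A_0\cup A_1$.

*Step 1: reduction to an eigenvalue.* Let $\sigma\in[0,\ell]$ be a function of $(A_0,A_1)$ such that $K_A\succeq\sigma I$. Take $(Q,\gamma)=(0,0)$ when $\sigma=0$, and otherwise
$$Q=\frac\sigma{4\ell}\Big[P_{A_2}-P_AVK_A^{-1}V^\top(P_{A_2}-\theta I)\Big],\qquad\gamma=\frac{\sigma\theta}{4\ell}.$$
Conditionally on $(A_0,A_1)$, we have $\mathbb E\,Q=\gamma I$. By (5),
$$\mathbb E\|Qy\|^2\le\Big(\frac\sigma{4\ell}\Big)^2\,2\theta\Big(1+\frac\ell\sigma\Big)\|y\|^2\le\gamma\|y\|^2.$$
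Hence $\mathbb E\|(I-Q)y\|^2\le(1-\gamma)\|y\|^2$ conditionally, and Lemma 5 yields
$$\rho_{\rm loc}\ge\frac\theta{4\ell}\,\mathbb E\,\sigma.\tag{8}$$

*Step 2: a determinant estimate.* Let $U\in\mathbb R^{k\times n}$ be fixed, with orthonormal columns. Set $J=U^\top K_{A_1}U$ and $\mathcal E=\{\operatorname{Tr}K_{A_1}\le4k\ell\}$. By the Cauchy–Binet formula,
$$\det J=\sum_{I\subset A_1,\ |I|=n}\det((VU)_I)^2,$$
and these squared minors sum to $1$ over all $n$-subsets $I$ of $[p]$. Given $I\subset A_1$, the mean of $\operatorname{Tr}K_{A_1}$ is at most $n\ell+k\theta\le2k\ell$. Markov's inequality gives
$$\mathbb E[\mathbf 1_{\mathcal E}\det J]\ge\theta^n/2.\tag{9}$$

*Step 3: part (d).* Take $\theta=\pi/3\le\ell$ and $U=I$, and give $A_0$ the density that makes $S$ have density $\pi$. On $\mathcal E$, the arithmetic-geometric mean inequality bounds $\det J$ by $(4\ell)^k$. It also bounds the product of the $k-1$ largest eigenvalues of $J$ by $e(4\ell)^{k-1}$. Therefore $\sigma=\ell(4\ell)^{-k}\mathbf 1_{\mathcal E}\det J$ is admissible in Step 1, and (8) and (9) give (d).

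*Step 4: part (c).* Here $N\ge3$. Take $\theta=1-e^{-\ell}\in[\ell/2,\ell]$, so that $A_0$ has density $1-e^{-\ell(N-2)}$. Let $U$ collect the $n$ eigenvectors of $K_{A_0}$ with eigenvalue below $\ell$. Applying (7) to $A_0$, with $N-2$ in place of $N$, gives
$$\mathbb E\,n\le2(N-2)ke^{3-N}\le41N\beta.$$

If $n=0$, take $\sigma=\ell$. Otherwise, write a unit vector as $x=Uy+z$ with $U^\top z=0$, and put
$$F=\|K_{A_1}^{1/2}x\|^2+\ell\|z\|^2\le2x^\top K_Ax.$$
On $\mathcal E$, we have $\lambda_{\min}(J)\|z\|^2\le4kF$ and
$$\lambda_{\min}(J)\|y\|^2\le\big(\|K_{A_1}^{1/2}x\|+\sqrt{4k\ell}\,\|z\|\big)^2\le(1+4k)F.$$
Thus $\lambda_{\min}(K_A)\ge\lambda_{\min}(J)/(18k)$. All eigenvalues of $J$ are at most $4k\ell$, so
$$\sigma=\frac{2\ell}9(4k\ell)^{-n}\,\mathbf 1_{\mathcal E}\det J$$
is admissible.

In both cases, using (9) when $n\geq1$, we get $\mathbb E[\sigma\mid A_0]\ge\frac\ell9(8k)^{-n}$. Jensen's inequality and (8) give $\rho_{\rm loc}\ge\frac\ell{72}(8k)^{-41N\beta}$. Since $\ell\ge1/(rN)$, this is (c). ∎

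**Arbitrary initialization.** Theorem 3 is local. Under stronger incoherence, $O(p\log p)$ row updates halve the gap from any starting point, whatever the conditioning.

**Theorem 6.** *Let $p\ge3$, and let $B$ have leverage scores at most $\ell$, where $r^2\ell\log^2p\le10^{-4}$. Set $T=\lceil4r\log p\rceil$. With probability at least $1-3p^{-2}$,*
$$\Delta(D_T)\le\tfrac12\Delta(D_0)$$
*simultaneously for all $C\succ0$ and all $D_0\in\mathcal C$.*

*Proof.* Since $\ell\ge1/p$, the hypothesis implies $\log p\ge10$, $T\le5r\log p$ and $2T^2\le p$.

*The good event.* For $1\le\tau\le t\le T$, let
$$A_\tau^t=S_\tau\setminus(S_{\tau+1}\cup\dots\cup S_t)$$
be the set of rows whose last update up to time $t$ was at time $\tau$. It has density $\theta_\tau^t=\pi(1-\pi)^{t-\tau}$.

Put $\zeta=4\ell\log p$. By (6) with $\omega=\pm1$, a set $A$ of density $\theta$ satisfies
$$(\theta/2-\zeta)I\preceq K_A\preceq(2\theta+\zeta)I\tag{10}$$
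except with probability $2p^{-3}$. So, with probability at least $1-3p^{-2}$, (10) holds for all the sets $A_\tau^t$ and $A_\tau^t\cap S_{t+1}$, and every row has been sampled by time $t_0=\lceil3r\log p\rceil$. We work on this event, which depends neither on $C$ nor on $D_0$.

*Updated rows.* The columns of $P_{S_\tau}D_\tau$ lie in the range of $P_{S_\tau}V$. Otherwise, projecting them onto that range would preserve feasibility and the linear term of $g$, and would strictly decrease the quadratic term.

Fix $\nu\ge0$. By (3), there are matrices $X_\tau$ such that
$$h_A(D_t,\nu)=\tfrac12\operatorname{Tr}(X_\tau^\top K_AX_\tau)\qquad\text{for all }t\ge\tau\text{ and }A\subset A_\tau^t.$$
Set $x_\tau=\frac12\|X_\tau\|^2$ and $M_t=\Delta(D_t)+\Gamma(\nu)\le M_0$. Applying (2) and (10) to $A_\tau^\tau=S_\tau$ gives $x_\tau\le4rM_0$. Therefore
$$\zeta\sum_{\tau\le T}x_\tau\le80\,r^2\ell\log^2p\cdot M_0\le M_0/20.\tag{11}$$

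*Old rows contribute little.* Let $t_0\le t<T$ and $t'=t-\lceil4r\rceil$. For $\tau\le t'$, we have $\theta_\tau^{t'}\ge e^4\theta_\tau^t$. Using (2) at time $t'$, with (10) and (11), gives
$$\frac{e^4}2\sum_{\tau\le t'}\theta_\tau^tx_\tau\le\frac{21}{20}M_0,\qquad\text{so}\qquad2\sum_{\tau\le t'}\theta_\tau^tx_\tau\le\frac{M_0}{10}.$$
The sets $A_\tau^t$ partition the rows. Using (2) at time $t$ now gives
$$M_t-\tfrac3{20}M_0\le\nu^\top s(D_t)+2\sum_{t'<\tau\le t}\theta_\tau^tx_\tau.$$

*Recent rows are well sampled.* For $t'<\tau\le t$, the set $A_\tau^t\cap S_{t+1}$ has density $\pi\theta_\tau^t\ge\pi^2/256\ge4\zeta$. Hence
$$\begin{aligned}h_{S_{t+1}}(D_t,\nu)+\nu^\top s(D_t)&\ge\frac\pi4\sum_{t'<\tau\le t}\theta_\tau^tx_\tau+\nu^\top s(D_t)\\&\ge\frac\pi8\Big(M_t-\frac3{20}M_0\Big)\ge\frac\pi8\Big(\Delta(D_t)-\frac3{20}\Delta(D_0)\Big).\end{aligned}$$
The last expression does not depend on $\nu$, so by (1) it is a lower bound on $G_{S_{t+1}}(D_t)$. Iterating over $T-t_0\ge8r$ steps gives
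$$\Delta(D_T)\le\Big(\frac3{20}+\frac{17}{20e}\Big)\Delta(D_0)\le\frac12\Delta(D_0).\qquad∎$$

## 3 Sparse atoms

**Incoherence does not help.** With an $\ell_1$ component in the constraint, moving a zero entry has a first-order cost. Cheap directions can then be confined to the few rows where the atoms overlap, even when all leverage scores are small.

**Theorem 7.** *If $\mu>0$ and $k\ge3$, then $\rho_\mu^\star(r,k,\ell)=r^{-(k+1)}$ for every $\ell\in(0,1]$.*

*Proof.* The lower bound is Proposition 2.

*The instance.* Let $\Sigma\in\{\pm1\}^{(k+1)\times k}$ have rows $\mathbf 1^\top$ and $\mathbf 1^\top-2e_j^\top$ for $1\le j\le k$. It has rank $k$, and $\Sigma^\top z=0$ for $z=(2-k,1,\dots,1)$. As $z$ has no zero entry, any $k$ rows of $\Sigma$ are linearly independent.

Choose an integer $m\ge k/\ell$, and $a>0$ such that $(m+k+1)\varphi(a)=1$. Let $D^\star$ consist of the block $a\Sigma$, on a row set $I$, together with $m$ copies of $ae_j^\top$ for each $j$. With $v=\mathbf 1/\sqrt k$ and $0<\varepsilon<1$, set
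$$C=I_k-(1-\varepsilon)vv^\top,\qquad B=D^\star\Big(C+\frac{\varepsilon\varphi'(a)}aI_k\Big).$$
Then $\nabla g(D^\star)=-\varepsilon\varphi'(a)\operatorname{sign}(D^\star)$, so $D^\star$ is optimal with $\nu^\star=\varepsilon\mathbf 1$. The matrices $B$ and $D^\star$ have the same column space, and $D^{\star\top}D^\star\succeq ma^2I_k$. The leverage scores are therefore at most $k/m\le\ell$.

The gradient vanishes at the zero entries of $D^\star$, while $\mu\nu^\star>0$. So for $\nu$ near $\nu^\star$, the minimizer of each $L_i(\cdot,\nu)$ has the support and signs of $d_i^\star$. For fixed signs, $L_i$ is quadratic with Hessian $H_\nu=C+2(1-\mu)\operatorname{diag}\nu$. At $\nu^\star$, this matrix has eigenvalue $\varepsilon'=(3-2\mu)\varepsilon$ on $v$ and eigenvalues at least $1$ on $v^\perp$.

*The starting point.* Add $\eta z\mathbf 1^\top$ to the block $I$ of $D^\star$. Since $\Sigma^\top z=0$, a further $O(\eta^2)$ change of one row of $I$ makes all slacks zero. Call the result $D$. By (2), as $\eta\to0$,
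$$\Delta(D)\sim\tfrac12\varepsilon'k\|z\|^2\eta^2.$$

*The gain.* Suppose that $S$ misses a row of $I$. Choose $w$ such that $\Sigma_iw=z_i$ for all $i\in S\cap I$, and take
$$\nu=\nu^\star-\frac{k\varepsilon'\eta}{\varphi'(a)}\,w.$$
For $i\in S\cap I$,
$$\nabla L_i(d_i,\nu)=\varepsilon'\eta\big(z_i\mathbf 1^\top-k\Sigma_i\operatorname{diag}(w)\big)+O(\eta^2).$$
The leading term is orthogonal to $v$. Hence $h_i=\frac12\|\nabla L_i(d_i,\nu)H_\nu^{-1/2}\|^2=O(\varepsilon^2\eta^2)+o(\eta^2)$.

For a row $ae_j^\top$ outside $I$, we have $(H_\nu)_{jj}\ge2/3$, and so
$$h_i=\frac{\varphi'(a)^2(\nu_j-\nu_j^\star)^2}{2(H_\nu)_{jj}}=O(\varepsilon^2\eta^2).$$
The constants in $O(\varepsilon^2\eta^2)$ do not depend on $\varepsilon$. By (1), $\limsup_{\eta\to0}G_S(D)/\Delta(D)=O(\varepsilon)$.

The remaining event $I\subset S$ has probability $\pi^{k+1}$, and on it $G_S\le\Delta$. Thus $\rho_{\rm loc}\le\pi^{k+1}+O(\varepsilon)$, and we let $\varepsilon\to0$. ∎

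**Conclusion.** For Euclidean atoms, freezing rows is asymptotically free, uniformly in the conditioning, when $N/\log k\to c>1$, and it is far from free when $c<1$. For large $r$, the critical reduction factor is $1/(\ell\log k)$, which can be computed from the statistic $B$ that SOMF already stores. For sparse atoms, no bound on the leverage scores gives such a guarantee.

These results concern a fixed surrogate, and the slowest instances are ill-conditioned, as Proposition 2 requires. We do not know whether Theorem 6 remains true with $r$ in place of $r^2$ in its hypothesis.
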